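# Compositional Self-Play Theorem Proving: Optimal Growth at Polynomial Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Li [CL26] model self-play theorem proving as a random walk on a graph of theorems, and show that the prover's knowledge grows exponentially under an isoperimetric inequality. They leave open the hypergraph case, in which a new theorem is deduced from several known ones. We develop the theory for this case. First, we show that the direct extension of their theorem is false. Second, we give a conjecturer that reuses a small random library of lemmas and walks only through theorems the prover can handle. At polynomial cost, it grows the prover's knowledge at the full expansion rate of random derivations on every hypergraph in our framework. Third, we prove that this rate is optimal among all self-play algorithms on bounded-degree graphs and for composition in groups, and optimal on every hypergraph among algorithms that reweight random derivations. Finally, we show that composition can make the isoperimetric assumption unnecessary. Every total, injective, acyclic rule doubles the knowledge in each round. If theorems compose like the elements of an infinite finitely generated group, growth is always at least exponential, and it is superexponential exactly when the group is not virtually nilpotent.

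## 1 Introduction

In self-play theorem proving, a conjecturer proposes statements, a prover attempts them, and the verified proofs become the prover's next training set [DM25, BWD+26]. Chen and Li [CL26] gave a framework for asking whether this loop keeps improving. Training is assumed to work only in distribution. Progress outside the training distribution comes from a graph whose edges join theorems of similar difficulty. If that graph satisfies a strong isoperimetric inequality, a random-walk conjecturer makes the set of provable theorems grow exponentially.

In this model each conjecture has a single parent. Deduction usually combines results, as when $X\to Y$ and $Y\to Z$ give $X\to Z$, and [CL26, Section 6] asks for an analysis on hypergraphs of theorems. The isoperimetric hypothesis is also restrictive. The framework's own example, a cycle of discrete logarithm instances, is as poorly connected as possible.

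This paper gives a general growth theorem for hypergraphs, and uses it to show that composition supplies expansion that the graph model has to assume.

### 1.1 Technical Overview

**Theorem Hypergraph.** We write $(x,s)\vdash z$ if $z$ follows from a premise $x$ and a tuple of lemmas $s$. A prover that knows $x$ and $s$ is assumed to have a reasonable chance of proving $z$. A *random derivation* of depth $k$ starts from independent elements of a finite set $A$ and applies $k$ layers of random inferences. The *derivation exponent* $\Lambda$ is the rate, as a function of $k$ and in the worst case over $A$, at which such derivations spread out.

**The Direct Conjecturer.** The natural extension of [CL26] draws all premises independently from the current training distribution. Sampling its $t$-th distribution involves a tree with exponentially many leaves. Moreover, its dynamics are nonlinear, and a distribution spread over many scales rarely pairs a premise with a useful lemma. We show that its growth can be subexponential even under the isoperimetric inequality.

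**The Lemma-Library Conjecturer.** Fixing a lemma turns a rule with several premises into a rule with one. Our conjecturer keeps a library of fixed lemmas and runs a long reversible walk with them, rejecting every move to a theorem with a low success rate. It enlarges the library with its own outputs.

**Theorem 1.1** (Theorem 4.5 and Corollary 4.6, Informal). *A single self-play algorithm, whose cost is polynomial in the number $T$ of training rounds, multiplies the prover's knowledge by $e^{(\Lambda-o(1))T}$ on every theorem hypergraph.*

The proof has two steps. A potential argument shows that, once the library has a random polynomial size, a fresh lemma barely changes the density of the training distribution. Consequently, a random derivation started in a level set of this density ends in almost the same level set. A maximum principle shows that this contradicts expansion unless the density has dropped by the full expansion factor. The algorithm never samples the derivations with which it competes.

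**Growth Without Isoperimetry.** On a Cayley graph, the graph model guarantees a positive exponent from all seed sets only if the group is nonamenable. Composition changes the threshold.

**Theorem 1.2** (Theorem 5.4, Informal). *Suppose theorems compose like the elements of an infinite finitely generated group. Then $\Lambda$ is the best exponent that any self-play algorithm can guarantee. It is at least $\log2$, and it is infinite if and only if the group is not virtually nilpotent.*

To summarize, this paper contributes:

1. A hypergraph framework for self-play, and a counterexample to the direct extension of the graph result (Proposition 4.4).
2. A polynomial-cost conjecturer that attains the derivation exponent (Theorem 4.5 and Corollary 4.6).
3. Upper bounds on achievable exponents, which also determine the optimal exponent of every bounded-degree theorem graph (Theorem 5.2).
4. Sharp growth rates for acyclic rules and for transitivity, with no isoperimetric assumption (Theorems 5.3 and 5.4).

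## 2 Related Work

**Theory of Self-Play.** Our cold-start and training assumptions and the pass-rate filter are those of [CL26]. For isoperimetric constant $\kappa$, they obtain an exponent of order $1/\kappa^2$. Jiang [Jia26] studies the training error that the graph model tolerates, and shows that on subdivided trees a non-backtracking curriculum tolerates more than memoryless local ones. Both papers concern conjectures with one parent. We allow inverse-polynomial training error and study the growth rate. Alternating learning with self-reduction goes back at least to Impagliazzo and Wigderson [IW98].

**Composition and Lemma Libraries.** Rajaraman et al. [Raj+26] and Shin et al. [SCL+26] study how solutions to simple instances can be composed into supervision for harder ones. Our conjecturer has no target instance to decompose and must find the curriculum itself. Lemma libraries are used in empirical provers such as [ZSB+26]. Aksenov et al. [ABFM26] model mathematics by monoids with macros and study compression there.

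**Black-Box Groups and Quadratic Dynamics.** The closest ancestor of our library is Babai's sampler for finite groups [Bab91], which adds endpoints of random walks to the generating set. Doubling a set with one well-chosen element is due to Babai and Szemerédi [BS84]; see also Dixon [Dix08]. These methods already give short curricula for finite groups, and we claim no new sampling result there. Their analyses use the group law, whereas Theorem 4.5 assumes no algebraic structure. With one lemma per rule, the direct conjecturer is a quadratic dynamical system, and simulating such systems is PSPACE-complete in general [ARV94].

**Graph Diffusion.** Our walk computes a personalized PageRank vector. Analyzing diffusions through level sets follows Lovász and Simonovits [LS90] and Andersen, Chung and Lang [ACL06]. Our potential is a quantitative form of Rayleigh monotonicity, in the spirit of [CKM+11].

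## 3 Preliminaries

**Notation.** Let $V$ be a countable set of theorems with weights $\pi:V\to(0,\infty)$. In all our examples $\pi\equiv1$, so that $\pi(A)=|A|$. For finite nonempty $A$, let $\pi_A$ be $\pi$ restricted to $A$ and normalized. We write $\int_A u=\sum_{x\in A}u(x)\pi(x)$ and $\langle u,v\rangle=\int_V uv$. Inequalities between measures are pointwise.

A prover $f$ proves $x$ with probability $\operatorname{succ}(x,f)$. For a fixed constant $p\in(0,1)$, its *knowledge set* is $K(f)=\{x:\operatorname{succ}(x,f)\ge p\}$. We say that $x$ *passes* under $f$ if $\operatorname{succ}(x,f)\ge p/2$.

**Reversible Kernels.** A Markov kernel $Q$ is reversible if $\pi(x)Q(x,z)=\pi(z)Q(z,x)$. It is then self-adjoint on $\ell^2(\pi)$ and sends the measure $u\pi$ to $(Qu)\pi$. Its Dirichlet form is
$$\mathcal E_Q(u,v)=\langle u,(I-Q)v\rangle=\tfrac12\sum_{x,z}\pi(x)Q(x,z)\,(u(x)-u(z))(v(x)-v(z)).$$
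We abbreviate $\mathcal E_Q(u)=\mathcal E_Q(u,u)$, which lies in $[0,2\|u\|^2]$.

## 4 Framework and the Lemma-Library Conjecturer

### 4.1 Primitive Assumptions

Fix $r\ge1$, which we treat as a constant. A *theorem hypergraph* is a relation $(x,s)\vdash z$ among $x,z\in V$ and $s=(s_1,\dots,s_r)\in V^r$. A *self-play algorithm* trains provers $f_0,\dots,f_T$ in turn. As in [CL26], its proofs come only from the cold start and from earlier provers.

**Assumption 1** (Cold Start). We can sample from a distribution $D_0$ on theorems with known proofs, and $D_0\le\pi/m_0$ for some $m_0>0$.

For $D_0=\pi_A$ we take $m_0=\pi(A)$.

**Assumption 2** (Training). Let $D$ be a distribution on theorems with known proofs, and let $\beta,\delta\in(0,1)$. From $O(\mathcal C\beta^{-2}\log(2/\delta))$ samples, a training procedure returns a prover $f$ that satisfies $D(K(f))\ge1-\beta$ with probability at least $1-\delta$. The constant $\mathcal C\geq 1$ depends on the prover class.

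**Assumption 3** (Continuity Under Inference). For every prover $f$ in the class, if $(x,s)\vdash z$ and $x,s_1,\dots,s_r\in K(f)$, then $z$ passes under $f$.

**Assumption 4** (Proposal Access). For every $s\in V^r$ we can sample transitions of a kernel $P_s$ that is reversible with respect to $\pi$.

For example, suppose that for each $s$ the undirected graph of pairs $\{x,z\}$ with $(x,s)\vdash z$ has degree at most $\Delta$ and a neighbor oracle. Then we can take $\pi\equiv1$ and propose each neighbor with probability $1/\Delta$. The inferences themselves need not be valid in reverse. A backward proposal that is not a theorem never passes, so it acts as a self-loop.

The graph model is the special case in which $\vdash$ and $P_s$ ignore $s$. The *cost* of an algorithm is its expected number of samples, proposals, pass tests and proof attempts.

### 4.2 Random Derivations and the Direct Conjecturer

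**Definition 4.1** (Random Derivation). Given a distribution $D$, draw $x,s_1,\dots,s_r$ independently from $D$, and draw $z\sim P_s(x,\cdot)$. Output $z$ if $(x,s)\vdash z$ and a fair coin lands heads. Otherwise output $x$. Denote the output law by $\operatorname{Der}(D)$. For finite nonempty $A$, set $\rho_0^A=\pi_A$ and $\rho^A_{i+1}=\operatorname{Der}(\rho_i^A)$.

**Definition 4.2** (Expansion). The hypergraph is *$(k,\gamma,\eta)$-expanding up to volume $M\in(0,\infty]$* if, for every finite nonempty $A$ and every $U\subseteq V$,
$$\rho_k^A(U)\ge1-\eta\quad\Longrightarrow\quad\pi(U)\ge\min(\gamma\,\pi(A),M).$$
We omit $M$ when it is infinite. The *derivation exponent* $\Lambda$ is the supremum of $(\log\gamma)/k$ over all $k\ge1$ and $\gamma>0$ such that the hypergraph is $(k,\gamma,\eta)$-expanding for some $\eta\in(0,1)$.

Since $\eta$ can be small, $\Lambda$ takes account of unlikely derivations as well as typical ones.

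**Definition 4.3** (Isoperimetric Inequality). The hypergraph has *isoperimetric constant $\kappa$* if, for every finite nonempty $A$, the draw in Definition 4.1 with $D=\pi_A$ satisfies $\mathbb P[(x,s)\vdash z,\ z\notin A]\ge1/\kappa$.

For graphs, this is the isoperimetric hypothesis of [CL26]. The *direct conjecturer* extends their algorithm by taking $D_{t+1}$ to be $\operatorname{Der}(D_t)$ conditioned on passing under $f_t$. Its guarantee does not extend.

**Proposition 4.4** (Failure of the Direct Conjecturer). *There is a hypergraph with $r=1$, $\pi\equiv1$ and finite isoperimetric constant, and a one-theorem cold start, with the following property. For all $T,n\geq 1$, there are a prover class and a training procedure satisfying Assumptions 2 and 3 for which the direct conjecturer, with $n$ samples per round, has*
$$|K(f_T)|\le2^{1+\sqrt{8T\log(4n)}}$$
*with probability at least $3/4$.*

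The proof is in Appendix B.

### 4.3 Lemma-Library Conjecturing Algorithm

For lemmas $s$ and a prover $f$, let $Q_{s,f}$ be the kernel that proposes $z\sim P_s(x,\cdot)$ and moves there only if both $x$ and $z$ pass under $f$. This kernel is reversible. A *library* is a list $\mathcal L=(Q_1,\dots,Q_\ell)$ of such kernels, stored as pairs $(s,f)$.

> **Algorithm 1** (Library Walk). *Input:* a theorem $x$ and a library $\mathcal L=(Q_1,\dots,Q_\ell)$.
>
> 1. Draw $i$ uniformly from $\{0,\dots,\ell\}$. If $i=0$, return $x$.
> 2. Replace $x$ by a sample from $Q_i(x,\cdot)$ and go to step 1.

The walk makes $\ell$ proposals in expectation. Summing a geometric series shows that its kernel is
$$R_{\mathcal L}=(I+L)^{-1},\qquad L=\sum_{i=1}^\ell(I-Q_i).$$

> **Algorithm 2** (Compositional Self-Play). *Parameters:* $T,k,N,\beta,\delta$. Each training call has error $\beta$ and failure probability $\delta/(2T+2)$.
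>
> Train $f_0$ on $D_0$. Then, for $t=1,\dots,T$:
>
> 1. If $k$ divides $t-1$, start a new *epoch*: set $D_{\rm base}=D_{t-1}$ and open an empty library $\mathcal L$.
> 2. Draw $n$ uniformly from $\{0,\dots,N-1\}$.
> 3. Repeat $n$ times: draw $s_1,\dots,s_r$ independently from $D_{\rm base}R_{\mathcal L}$, and append $Q_{s,f_{t-1}}$ to $\mathcal L$.
> 4. Set $D_t=D_{\rm base}R_{\mathcal L}$ and train $f_t$ on $D_t$.

To sample from $D_t$, we draw once from $D_0$ and run one walk for each epoch so far, using the stored libraries. This takes at most $tN$ proposals in expectation. The result is either a cold-start theorem or passes under a stored prover, so its proof is available after at most $2/p$ expected attempts.

We use an exact pass test, as in [CL26, Algorithm 2]. One can instead accept a theorem when one of $h$ attempts verifies, and cache the outcome. The analysis only needs a fixed accepted set for each prover that contains the passing theorems and has available proofs. A new test rejects a passing theorem with probability at most $(1-p/2)^h$, so logarithmic $h$ suffices.

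### 4.4 Expansion Guarantee for Algorithm 2

**Theorem 4.5** (Analysis of Algorithm 2). *Suppose Assumptions 1–4 hold and the hypergraph is $(k,\gamma,\eta)$-expanding up to volume $M$, with $\gamma\ge1$. Let $\epsilon,\delta\in(0,1)$. There is a constant $c_r$, depending only on $r$, such that if*
$$\beta\le c_r^{-k}\,\eta\,\gamma^{-2r-6}(\epsilon/T)^{3r+9}\qquad\text{and}\qquad N\ge\frac{16T}{\beta\delta},$$
*then with probability at least $1-\delta$, for all $t\le T$,*
$$\pi(K(f_t))\ \ge\ (1-\epsilon)\min\big(\gamma^{\lfloor t/k\rfloor}m_0,\ M\big).$$
*The cost is polynomial in $T$, $N$, $1/\beta$ and $\mathcal C$.*

The proof is in Appendix A. The total loss over all rounds is the single factor $1-\epsilon$.

The expansion parameters need not be known. The *universal algorithm* runs Algorithm 2 for $k=1,\dots,T$ side by side, with $\beta=T^{-3r-10}$, $\delta=1/T$ and $N=16T^{3r+12}$. All copies share one prover, which is trained to error $\beta/T$ on the uniform mixture of their distributions.

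We say that an algorithm *achieves exponent $\lambda$* on a hypergraph if the following holds for all sufficiently large $T$. For every cold start $\pi_A$, and every prover class and training procedure satisfying Assumptions 2 and 3, we have $\pi(K(f_T))\ge e^{\lambda T}\pi(A)$ with probability at least $1/2$.

**Corollary 4.6** (Universality). *Under Assumption 4, the universal algorithm achieves every exponent $\lambda\in(0,\Lambda)$, at cost $\mathcal C\,T^{O(r)}$.*

*Proof.* Fix expansion parameters with $(\log\gamma)/k>\lambda$. The shared prover has error at most $\beta$ on each copy, which is all that the proof of Theorem 4.5 uses about training. For large $T$, copy $k$ satisfies the hypotheses with $\epsilon=1/2$, and $\gamma^{\lfloor T/k\rfloor}/2\ge e^{\lambda T}$. ∎

The next corollary, proved in Appendix B, is the hypergraph counterpart of the growth theorem of [CL26]. It applies in particular to the example in Proposition 4.4.

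**Corollary 4.7.** *Under Assumptions 1–4 and isoperimetric constant $\kappa$, Algorithm 2 attains $\pi(K(f_T))\ge(1-\epsilon)(1+1/\kappa)^Tm_0$ with probability at least $1-\delta$, at cost $\operatorname{poly}(T,\kappa,1/\epsilon,1/\delta,\mathcal C)$.*

## 5 Optimality and Growth Without Isoperimetry

### 5.1 Optimality of the Derivation Exponent

Let $\operatorname{cl}(A)$ consist of $A$ and the conclusions of all inferences whose premise and lemmas lie in $A$. Let $\operatorname{cl}_k$ be the $k$-fold iterate, and put
$$g_k=\inf_A\frac{\pi(\operatorname{cl}_k(A))}{\pi(A)},\qquad\Lambda^+=\sup_{k\ge1}\frac{\log g_k}{k},$$
where $A$ ranges over finite nonempty sets. Thus $\Lambda^+$ is the exponent of exhaustive deduction. Since $\rho_k^A$ is supported on $\operatorname{cl}_k(A)$, we have $\Lambda\le\Lambda^+$.

**Definition 5.1.** An algorithm is *derivation-based* if there is a finite $b(T)$, independent of the cold start $\pi_A$ and of the provers, such that $f_T$ is trained on at most $b(T)$ theorems, each with marginal law at most $b(T)\rho_T^A$.

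The function $b$ may grow arbitrarily fast. Note that $\rho^A_t\le2\rho^A_{t+1}$, and that $D\le b\rho^A_t$ implies $\operatorname{Der}(D)\le b^{r+1}\rho^A_{t+1}$. The class therefore contains every conjecturer that combines independent premises, replays earlier distributions, and reweights its proposals by bounded factors. The weights may depend on the provers and on the entire hypergraph.

**Theorem 5.2** (Optimality).

1. *No self-play algorithm achieves an exponent above $\Lambda^+$, at any cost.*
2. *No derivation-based algorithm achieves an exponent above $\Lambda$, at any cost.*
3. *On a theorem graph of degree at most $\Delta$, with $\pi\equiv1$ and each neighbor proposed with probability $1/\Delta$, we have $\Lambda=\Lambda^+$.*

The proofs of this theorem and the next are in Appendix B.

### 5.2 Acyclic Rules

For the rest of this section, $r=1$ and $\pi\equiv1$. Consider a rule $(x,s)\vdash x\circ s$ defined for all pairs. It is *injective* if each map $x\mapsto x\circ s$ is injective. It is *acyclic* if some total order on $V$ satisfies $x\circ s>s$ for all $x,s$. The algorithm need not know the order. Let $P_s$ apply $x\mapsto x\circ s$ or its inverse with probability $1/2$ each, staying put when there is no preimage.

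**Theorem 5.3.** *Under Assumptions 1–4, for every injective acyclic rule, Algorithm 2 attains $|K(f_T)|\ge(1-\epsilon)2^Tm_0$ with probability at least $1-\delta$, at cost $\operatorname{poly}(T,1/\epsilon,1/\delta,\mathcal C)$. For some such rule, no algorithm can guarantee more than $2^Tm_0$.*

The second premise is essential here. A single-premise rule that moves along an infinite path is injective and has no cycles, but guarantees only linear growth.

### 5.3 Transitivity

The implications among a fixed finite set of statements are closed under transitivity, so the rule produces growth only in quantified form. Let a group $\mathbb G$ act on a set, and identify $g\in\mathbb G$ with the theorem "for all $u$, $\Phi(u)$ implies $\Phi(ug)$", where $\Phi$ is an invariant property. Transitivity is then multiplication.

Formally, let $V=\mathbb G$ have a finite symmetric generating set $S\ni1$. The inferences are $(x,s)\vdash xs$ and the Cayley graph edges $(x,s)\vdash xg$ for $g\in S$. The kernel $P_s$ multiplies on the right by $s$, by $s^{-1}$, or by a uniform element of $S$, with probability $1/3$ each.

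**Theorem 5.4** (Self-Play on Groups).

1. *For every $\mathbb G$ and $S$ we have $\Lambda=\Lambda^+$. Hence the universal algorithm has the optimal exponent among all self-play algorithms.*
2. *If $\mathbb G$ is infinite, then $\Lambda\ge\log2$, and $\Lambda=\infty$ if and only if $\mathbb G$ is not virtually nilpotent.*
3. *If $\mathbb G$ is finite and Assumptions 1–4 hold, then with probability at least $1-\delta$ every theorem passes under the prover that Algorithm 2 trains in round $T=O(\log|\mathbb G|)$. The cost is $\operatorname{poly}(\log|\mathbb G|,|S|,1/\delta,\mathcal C)$.*

The proof is in Appendix C. For an amenable group, the Cayley graph alone has $g_k=1$ for all $k$ by Følner's criterion, so no algorithm achieves a positive exponent. For lamplighter groups and groups of intermediate growth, adding transitivity therefore raises the optimal exponent from $0$ to $\infty$.

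## 6 Conclusion and Limitations

A random library of lemmas, combined with a walk filtered by the prover, attains the derivation exponent at polynomial cost. This exponent is optimal on bounded-degree graphs and on groups, and natural composition rules make it positive with no isoperimetric assumption.

On general hypergraphs, our optimality result covers only derivation-based algorithms. An algorithm that deliberately searches for rare matching premises might exceed $\Lambda$. Exponents are also worst-case over seed sets, and a particular seed may allow faster growth. The polynomial in Theorem 4.5 has high degree, and the algorithm stores earlier provers. Finally, Assumptions 2 and 3 are strong when taken together. By Theorem 5.4(3), efficient training and proving under these assumptions, for the discrete logarithm instances of [CL26] with the multiplication rule, would solve the discrete logarithm problem.

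## A Proof of Theorem 4.5

### A.1 Preliminary Lemmas

Fix an epoch. Suppose that a measure $\sigma$, determined before the epoch starts, satisfies $\sigma\le D_{\rm base}$ and $\sigma\le\pi/m$. Dividing $\pi$ and $M$ by $m$ changes neither the algorithm nor the expansion hypothesis, so in Sections A.1 and A.2 we take $m=1$. Thus $\sigma=u_0\pi$, with $0\le u_0\le1$ and $\int u_0\le1$.

Let $R_j=(I+L_j)^{-1}$ be the walk kernel after round $j$ of the epoch, with $R_0=I$. Put $u_j=R_ju_0$. Then $0\le u_j\le1$ and $\int u_j=\int u_0$, and the training distribution of round $j$ dominates $u_j\pi$. Let $K_j$ be the knowledge set of the prover used for the entries added in round $j$. That prover was trained on a distribution dominating $u_{j-1}\pi$.

For any library with kernel $R=(I+L)^{-1}$ and any $v,w\in\ell^2(\pi)$, expanding the right side gives
$$2\langle v,w\rangle-\langle w,(I+L)w\rangle=\langle v,Rv\rangle-\langle w-Rv,(I+L)(w-Rv)\rangle.\tag{A.1}$$
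In particular, $\langle v,Rv\rangle$ is the maximum over $w$ of the left side.

**Lemma A.1.** *(i) For $j\le k$ and $v\in\ell^2(\pi)$, we have $0\le\langle v,R_kv\rangle\le\langle v,R_jv\rangle$. (ii) For $\lambda>0$ and $B=\{u_k>\lambda\}$, we have $\int_Bu_k\le\int_Bu_0$.*

*Proof.* Part (i) follows from (A.1), because $L_k-L_j$ is positive semidefinite. For (ii), note that $\pi(B)\le1/\lambda$ and $u_0-u_k=L_ku_k$. Hence
$$\int_B(u_0-u_k)=\sum_{Q\in\mathcal L}\mathcal E_Q(\mathbf 1_B,u_k).$$
Every term is nonnegative, since $\mathbf 1_B$ is a nondecreasing function of $u_k$. ∎

The following quantity measures how much $u_j$ changes along an inference that uses fresh lemmas:
$$\mathcal R_j=\sum_{s\in K_j^r}\Big(\prod_{l=1}^ru_j(s_l)\pi(s_l)\Big)\sum_{x\in K_j}\ \sum_{z:\,(x,s)\vdash z}\pi(x)P_s(x,z)\,(u_j(x)-u_j(z))^2.$$

**Lemma A.2** (A Small Library Suffices). *Conditionally on the history before round $j$, we have $\mathbb E\,\mathcal R_j\le8/N$.*

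*Proof.* Consider the potential $\Psi=\langle u_0,R_{\mathcal L}u_0\rangle\in[0,1]$. Suppose that appending $Q$ changes $\Psi$ to $\Psi'$, and changes $u=R_{\mathcal L}u_0$ to $u'$. Apply (A.1) to both libraries with $v=u_0$ and $w=u'$. This gives
$$\Psi-\Psi'=\langle u'-u,(I+L)(u'-u)\rangle+\mathcal E_Q(u')\ge\|u'-u\|^2+\mathcal E_Q(u').$$
Therefore
$$\mathcal E_Q(u)\le2\mathcal E_Q(u')+2\mathcal E_Q(u-u')\le4(\Psi-\Psi').\tag{A.2}$$

Imagine running step 3 of Algorithm 2 a full $N$ times, independently of the choice in step 2. Let $f$ be the prover in use. Let $u^{(n)}$ and $D^{(n)}$ be $R_{\mathcal L}u_0$ and $D_{\rm base}R_{\mathcal L}$ after $n$ additions, and set
$$e_n=\mathbb E_{s\sim(D^{(n)})^{\otimes r}}\ \mathcal E_{Q_{s,f}}(u^{(n)}).$$
This is the conditional expectation of the left side of (A.2) at addition $n+1$. Telescoping gives $\sum_{n<N}\mathbb E\,e_n\le4$. So $\mathbb E\,e_n\le4/N$ for the uniform index $n$ chosen in step 2.

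For that index, $u^{(n)}=u_j$ and $D^{(n)}\ge u_j\pi$. By Assumption 3, both $x$ and $z$ pass under $f$ in every term of $\mathcal R_j$. In each term with $x\ne z$ we thus have $P_s(x,z)=Q_{s,f}(x,z)$. It follows that $\mathcal R_j\le2e_n$. ∎

### A.2 Key Lemma

For $\zeta\in(0,1/2]$, define
$$\theta=\frac{\zeta^2}{8k\gamma^2},\qquad\omega=\frac{\zeta\theta}{2k},\qquad C=\frac{2^{k+2}}{\zeta\theta},\qquad\beta_0=\frac{\eta\,\omega^2}{k(r+2)(r+1)^kC^{r+1}}.$$

**Lemma A.3** (One Epoch Gains the Full Expansion). *Assume the expansion hypothesis of Theorem 4.5 with $M\ge1$, and put $g=\min(\gamma,M)$. Suppose that for $1\le j\le k$,*
$$\int_{V\setminus K_j}u_{j-1}\le\beta_0\qquad\text{and}\qquad\mathcal R_j\le\beta_0.\tag{A.3}$$
*Then $F(\lambda):=\int_{\{u_k>\lambda\}}u_k$ satisfies $F\big((1+2\zeta)/g\big)\le\zeta$.*

*Proof.* Suppose not. We show that
$$F(\lambda-k\omega)\ge F(\lambda)+\frac{\zeta^2}2\qquad\text{whenever}\qquad\frac{1+\zeta}g+k\omega\le\lambda\le\frac{1+2\zeta}g.\tag{A.4}$$
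Starting from $\lambda=(1+2\zeta)/g$, this can be applied $\lfloor\zeta/(gk\omega)\rfloor\ge\lfloor16/\zeta^2\rfloor$ times, which contradicts $F\le1$.

Fix $\lambda$ in the stated range. Then $\lambda\ge1/\gamma\ge\theta$ and $F(\lambda)>\zeta$.

**Step 1: a set on which every $u_j$ is large.** Let $B=\{u_k>\lambda\}$. For $0\le j<k$, put $Z_j=\{x\in B:u_j(x)<\theta\}$, $v=u_0\mathbf 1_{Z_j}$ and $a=\int v$. Then
$$(\lambda a)^2\le\langle v,R_ku_0\rangle^2\le\langle v,R_kv\rangle\,\langle u_0,R_ku_0\rangle\le\langle v,R_jv\rangle\le\langle v,u_j\rangle\le\theta a.$$
The second inequality is Cauchy–Schwarz for the form $R_k$. The third uses Lemma A.1(i) and $\langle u_0,R_ku_0\rangle\le1$. The fourth holds because $0\le v\le u_0$ and $R_j$ is a Markov kernel. Hence $a\le\theta\gamma^2=\zeta^2/(8k)$.

By Lemma A.1(ii) and $u_0\le1$, the set $B\setminus\bigcup_jZ_j$ has weight at least $F(\lambda)-\zeta^2/8$. It therefore contains a finite set $A$ with
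$$\pi(A)\ge F(\lambda)-\zeta^2/4\ge\zeta/2.\tag{A.5}$$

**Step 2: derivations from $A$ stay in a slightly larger level set.** For $0\le i\le k$, define
$$H_i=\{x:\ u_k(x)>\lambda-i\omega,\ \text{ and }\ u_j(x)\ge\theta-i\omega\text{ for all }i\le j\le k\}.$$
Let $b_i=\rho_i^A(V\setminus H_i)$. Since $A\subseteq H_0$, we have $b_0=0$.

Each $P_s$ preserves $\pi$, so $\operatorname{Der}$ at most doubles the maximum density of a distribution. By (A.5), $\rho_i^A\le(2^{k+1}/\zeta)\pi\le C\pi$. On $H_i$ we have $u_j\ge\theta/2$ for $j\ge i$, and so
$$\rho_i^A\le C\,u_j\pi\quad\text{on }H_i,\qquad i\le j\le k.\tag{A.6}$$

Fix $i<k$ and draw $(x,s,z)$ as in Definition 4.1 with $D=\rho_i^A$. Call $x,s_1,\dots,s_r$ the inputs. Consider the following bad events, where $j$ ranges over $i+1,\dots,k$.

- Some input lies outside $H_i$. This has probability at most $(r+1)b_i$.
- Some input lies in $H_i\setminus K_j$. By (A.6) for $j-1$ and (A.3), this has probability at most $(r+1)C\beta_0$.
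- All inputs lie in $H_i\cap K_j$, the inference $(x,s)\vdash z$ holds, and $|u_j(x)-u_j(z)|>\omega$. Apply (A.6) to the lemmas, $\rho_i^A\le C\pi$ to $x$, and Markov's inequality. The probability is at most $C^{r+1}\mathcal R_j/\omega^2\le C^{r+1}\beta_0/\omega^2$.

If no bad event occurs, the output $y\in\{x,z\}$ satisfies $u_j(y)\ge u_j(x)-\omega$ for all $j>i$. Hence $y\in H_{i+1}$. This shows that
$$b_{i+1}\le(r+1)b_i+k(r+2)C^{r+1}\beta_0/\omega^2.$$
By the choice of $\beta_0$, we obtain $b_k\le\eta$.

**Step 3: expansion.** The set $U=\{u_k>\lambda-k\omega\}$ contains $H_k$, so $\rho_k^A(U)\ge1-\eta$. Since $u_k>(1+\zeta)/g$ on $U$ and $\int u_k\le1$, we have $\pi(U)<g\le M$. Expansion now gives $\pi(U)\ge\gamma\pi(A)\ge g\pi(A)$. By (A.5),
$$F(\lambda-k\omega)\ge\frac{1+\zeta}g\,\pi(U)\ge(1+\zeta)\Big(F(\lambda)-\frac{\zeta^2}4\Big)\ge F(\lambda)+\frac{\zeta^2}2.$$
This is (A.4). ∎

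### A.3 Completing the Proof

Return to the original normalization of $\pi$, and set $\zeta=\epsilon/(4T)$. Substituting into the definition of $\beta_0$ shows that the hypothesis on $\beta$ implies $\beta\le\beta_0\le\zeta$, for a suitable $c_r$.

We may replace $m_0$ by $\min(m_0,M)$. Define $m_{i+1}=\min(\gamma m_i,M)/(1+2\zeta)$. Then
$$M\ge m_i\ge(1+2\zeta)^{-i}\min(\gamma^im_0,M).$$

We construct measures $\sigma_i\le D_{ik}$ with $\sigma_i\le\pi/m_i$, starting from $\sigma_0=D_0$. Push $\sigma_i$ through the final walk kernel of the next epoch. Let $\sigma_{i+1}$ be the restriction of the result to the set where it is at most $\pi/m_{i+1}$. We apply Sections A.1 and A.2 to that epoch with $\sigma=\sigma_i$ and $m=m_i$.

All training calls succeed except with probability $\delta/2$. By Lemma A.2 and Markov's inequality, $\mathcal R_j\le\beta$ in all $T$ rounds except with probability $8T/(N\beta)\le\delta/2$. On the remaining event, (A.3) holds in every complete epoch. Lemma A.3 then says that each restriction discards mass at most $\zeta$. So $\sigma_i$ has mass at least $1-i\zeta$.

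Let $i=\lfloor t/k\rfloor$. The distribution $D_t$ is the image of $D_{ik}$ under a reversible kernel. It therefore dominates a measure of mass at least $1-i\zeta$ that is at most $\pi/m_i$. Since $D_t(K(f_t))\ge1-\beta$,
$$\pi(K(f_t))\ge m_i(1-i\zeta-\beta)\ge(1-3i\zeta-\zeta)\min(\gamma^im_0,M)\ge(1-\epsilon)\min(\gamma^im_0,M).$$

Each round draws at most $rN+O(\mathcal C\beta^{-2}\log(2T/\delta))$ samples, and each sample has expected cost $O(TN)$. ∎

## B Proofs of Proposition 4.4, Corollary 4.7 and Theorems 5.2 and 5.3

### B.1 A Worst-Case Training Procedure

**Lemma B.1.** *Suppose a class consists of provers with knowledge sets $U_0\subseteq U_1\subseteq\cdots$, followed by one with knowledge set $V$. The procedure that returns the first prover whose knowledge set contains the sample satisfies Assumption 2 with $\mathcal C=O(1)$.*

*Proof.* The union of the sets $U_j$ with $D(U_j)<1-\beta$ has mass at most $1-\beta$. The procedure fails only if all $n$ samples lie in this union, which has probability at most $e^{-\beta n}$. ∎

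For $U\subseteq V$, let $f_U$ succeed with probability $p$ on $U$, with probability $p/2$ on $\operatorname{cl}(U)\setminus U$, and never elsewhere. It satisfies Assumption 3.

### B.2 Proof of Proposition 4.4

Let $V$ be the set of binary strings, with levels $V_i=\{0,1\}^i$. The cold start is the empty string. On each level, fix a graph of degree at most $d$ in which every set of at most half the vertices has at least as many boundary edges as vertices. Such graphs exist for an absolute constant $d$: use random regular graphs [Bol88], and complete graphs on the small levels.

Declare $(x,s)\vdash z$ in two cases:

- $\{x,z\}$ is an edge of one of these graphs;
- $s\in V_i$, one of $x,z$ lies in $V_i$, and the other extends it by one bit.

The relation is symmetric in $x$ and $z$. Let $P_s$ propose each conclusion with probability $1/\Delta$, where $\Delta=d+2$.

**Isoperimetry.** Given a finite nonempty $A$, call a level *dense* if $A$ contains more than half of it. If at least a tenth of $A$ lies in levels that are not dense, the first kind of inference escapes $A$ with probability at least $1/(10\Delta)$.

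Otherwise, let $i$ be the highest dense level. The dense levels have fewer than $2^{i+1}<4|A\cap V_i|$ elements in total, so $|A\cap V_i|\ge0.225|A|$. These strings have at least $0.45|A|$ one-bit extensions, of which at most $0.1|A|$ lie in $A$. The escape probability is at least $0.225\cdot0.35/\Delta$. Thus we can take $\kappa=13\Delta$.

**Slow growth.** Let $q_i(t)$ be the probability that a depth-$t$ random derivation ends at level $i$ or above. A move up from level $i$ needs both inputs in $V_i$. Hence
$$q_{i+1}(t+1)\le\varphi\big(q_i(t),q_{i+1}(t)\big),\qquad\varphi(a,b)=b+\tfrac12\max(a-b,0)^2.$$
On $[0,1]^2$, the function $\varphi$ is nondecreasing in both arguments and is at most $1$.

For $0<\alpha\le1$, put $h_i(t)=\min(1,e^{-\alpha i+2\alpha^2t})$. Since $h_i(t)-h_{i+1}(t)\le2\alpha h_{i+1}(t)$, we get
$$\varphi\big(h_i(t),h_{i+1}(t)\big)\le\min\big(1,(1+2\alpha^2)h_{i+1}(t)\big)\le h_{i+1}(t+1).$$
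By induction, $q_i(t)\le h_i(t)$. Taking $\alpha=i/(4T)$ gives $q_i(T)\le e^{-i^2/(8T)}$ for $1\le i\le T$. For $i>T$ we have $q_i(T)=0$.

Let $\ell=\lceil\sqrt{8T\log(4n)}\rceil$. Apply Lemma B.1 to two provers: one that succeeds with probability $p$ below level $\ell$ and $p/2$ elsewhere, and $f_V$. Every theorem passes under both. So Assumption 3 holds, the filter never rejects, and $D_T$ is the law of a depth-$T$ random derivation. With probability at least $3/4$, all $n$ samples lie below level $\ell$. In that case $|K(f_T)|<2^\ell$. ∎

### B.3 Proof of Corollary 4.7

Let $\nu$ be the law of the proposal $z$ from $D=\pi_A$, restricted to the event $(x,s)\vdash z$. Then $\nu\le\pi/\pi(A)$, $\nu(V\setminus A)\ge1/\kappa$ and $\rho_1^A\ge(\pi_A+\nu)/2$. If $\rho_1^A(U)\ge1-\eta$, it follows that
$$\frac{\pi(U)}{\pi(A)}\ge\pi_A(U)+\nu(U\setminus A)\ge1+\frac1\kappa-2\eta.$$
Apply Theorem 4.5 with $k=1$, $\eta=\epsilon/(4\kappa T)$, $\gamma=1+1/\kappa-2\eta$, and $\epsilon/2$ in place of $\epsilon$. ∎

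### B.4 Proof of Theorem 5.2

(1) Let $\lambda>\Lambda^+$. For every $T$, some finite $A$ has $\pi(\operatorname{cl}_T(A))<e^{\lambda T}\pi(A)$. Apply Lemma B.1 to the provers $f_{\operatorname{cl}_j(A)}$ for $j\ge0$, followed by $f_V$. By induction on $t$, every proof available for training $f_t$ is a proof of a theorem in $\operatorname{cl}_t(A)$, and so $K(f_t)\subseteq\operatorname{cl}_t(A)$.

(2) Let $\lambda>\Lambda$ and $\eta=1/(4b(T)^2)$. The hypergraph is not $(T,e^{\lambda T},\eta)$-expanding. So there are $A$ and $U$ with $\rho_T^A(U)\ge1-\eta$ and $\pi(U)<e^{\lambda T}\pi(A)$. Apply Lemma B.1 to $\{f_U,f_V\}$. With probability at least $3/4$, the final training sample lies in $U$, and then $K(f_T)=U$.

(3) In each step, a derivation stays put or moves to any specified neighbor with probability at least $1/(2\Delta)$. Hence $\rho_k^A\ge(2\Delta)^{-k}/|A|$ on $\operatorname{cl}_k(A)$. The graph is therefore $(k,\,g_k-\eta(2\Delta)^k,\,\eta)$-expanding for all small $\eta$. Let $\eta\to0$. ∎

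### B.5 Proof of Theorem 5.3

Let $|A|=n$ and $\rho_1^A(U)\ge1-\eta$. Given $x$ and $s$, a derivation step outputs $x$ with probability at least $1/2$ and $x\circ s$ with probability at least $1/4$. So $|U\cap A|\ge(1-2\eta)n$, and at most $4\eta n^2$ pairs $(x,s)\in A^2$ have $x\circ s\notin U$.

Among the $\lceil\sqrt\eta\,n\rceil$ largest elements of $A$, choose the lemma $s$ that occurs in the fewest such pairs. It occurs in at most $4\sqrt\eta\,n$ of them. The $n$ products $x\circ s$ are distinct and exceed $s$, so at most $\sqrt\eta\,n$ of them lie in $A$. Therefore $|U\setminus A|\ge(1-5\sqrt\eta)n$, and $|U|\ge(2-7\sqrt\eta)n$.

Apply Theorem 4.5 with $k=1$, $\eta=(\epsilon/(7T))^2$, $\gamma=2-\epsilon/T$, and $\epsilon/2$ in place of $\epsilon$.

For sharpness, take addition on the positive integers and $A=\{1,\dots,m_0\}$. Then $|\operatorname{cl}_T(A)|=2^Tm_0$, and the proof of Theorem 5.2(1) applies. ∎

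## C Proof of Theorem 5.4

### C.1 Preliminaries

We use four results about finite nonempty subsets of $\mathbb G$.

- **Ruzsa's triangle inequality.** $|X|\,|YZ|\le|YX^{-1}|\,|XZ|$.
- **Olson [Ols84].** If $1\in Y$ and $Y$ generates $\mathbb G$, then $|XY|\ge\min(|\mathbb G|,|X|+|Y|/2)$.
- **Breuillard–Green–Tao [BGT12, Corollary 11.2].** For every $c\ge1$ there is a positive integer $j(c)$ such that, if some $Y\supseteq S^{j(c)}$ has $|Y^2|\le c|Y|$, then $\mathbb G$ is virtually nilpotent.
- **Wolf [Wol68].** If $\mathbb G$ is virtually nilpotent, then $|S^n|$ is bounded by a polynomial in $n$.

Here $\operatorname{cl}(A)=AS\cup A^2$ is finite for finite $A$. Thus $g_{k+l}\ge g_kg_l$, and Fekete's lemma gives $\Lambda^+=\lim_k(\log g_k)/k$.

### C.2 From Most Derivations to All Derivations

**Lemma C.1.** *For every $k\ge1$ and $b\ge1$ there is $\eta>0$ with the following property. If $\rho_{k+1}^A(U)\ge1-\eta$ and $|U|\le b|A|$, then some $A'\subseteq A$ with $|A'|\ge|A|/2$ satisfies $|U|\ge0.9\,|\operatorname{cl}_k(A')|$. For fixed $k$ and $b$, we can take $1/\eta$ polynomial in $|S|$.*

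*Proof.* Define sets of words over the alphabet $S\cup\{*\}$ by
$$\Omega_0=\{*\},\qquad\Omega_{i+1}=\{ww':w,w'\in\Omega_i\}\cup\{wg:w\in\Omega_i,\ g\in S\}.$$
Words in $\Omega_k$ have length at most $2^k$. The set $\operatorname{cl}_k(A')$ consists of their values when each star is replaced by some element of $A'$.

Let $\mu_w$ be the law of the value of $w$ when the stars are independent uniform elements of $A$. By induction, $\rho_i^A\ge\xi_i\mu_w$ for all $w\in\Omega_i$, where $\xi_0=1$ and $\xi_{i+1}=\xi_i^2/(6|S|)$. Set
$$\alpha=\frac1{10(2^k+1)},\qquad\tau=\frac{\alpha}{2^{k+1}\,2^{2^k}\,b\,|\Omega_k|},\qquad\eta=\xi_{k+1}\,\alpha\,\tau^{2^k}.$$

Fix $w=w_1\cdots w_n\in\Omega_k$. Let $a_0,\dots,a_n$ be independent, where $a_i$ is uniform on $A$ if $i=0$ or $w_i=*$, and $a_i=w_i$ otherwise. The word $*1\cdots1$ belongs to $\Omega_k$, and its concatenation with $w$ belongs to $\Omega_{k+1}$. Hence $\mathbb P[a_0\cdots a_n\notin U]\le\eta/\xi_{k+1}$.

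Define sets, depending on $w$, by
$$U_n=U,\qquad U_{i-1}=\{x:\mathbb P[xa_i\notin U_i]\le\tau\}.$$
They have three properties.

1. Since $\sum_x\mathbb P[xa_i\in U_i]=|U_i|$, we have $|U_{i-1}|\le2|U_i|$. So every $U_i$ has at most $2^{2^k}b|A|$ elements.
2. We have $\mathbb P[a_0\cdots a_i\notin U_i]\ge\tau\,\mathbb P[a_0\cdots a_{i-1}\notin U_{i-1}]$. Iterating gives $|A\setminus U_0|\le\alpha|A|$.
3. We have $\mathbb E\,|U_{i-1}a_i\setminus U_i|\le\tau|U_{i-1}|$. If $w_i\in S$, then $U_{i-1}w_i\subseteq U_i$.

Let $A'$ consist of those $a\in A$ for which $|U_{i-1}a\setminus U_i|\le\alpha|A|$ for every $w\in\Omega_k$ and every star position $i$. There are at most $2^k|\Omega_k|$ such pairs $(w,i)$. Properties 1 and 3, Markov's inequality and a union bound give $|A'|\ge|A|/2$.

Take $y\in\operatorname{cl}_k(A')$, and write it as $y_1\cdots y_n$ according to some $w\in\Omega_k$. Classify each $x\in A$ with $xy\notin U$ by the first $i\ge0$ for which $xy_1\cdots y_i\notin U_i$. The number of such $x$ is at most
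$$|A\setminus U_0|+\sum_{i=1}^n|U_{i-1}y_i\setminus U_i|\le(n+1)\alpha|A|\le|A|/10.$$
So at least $0.9\,|A|\,|\operatorname{cl}_k(A')|$ pairs $(x,y)\in A\times\operatorname{cl}_k(A')$ have $xy\in U$. Each $x$ lies in at most $|U|$ of these pairs. ∎

### C.3 Completing the Proof

**Part 1.** Lemma C.1 with $b=g_k$ shows that the hypergraph is $(k+1,\,0.45g_k,\,\eta)$-expanding for some $\eta>0$. Letting $k\to\infty$ gives $\Lambda\ge\Lambda^+$. Optimality follows from Corollary 4.6 and Theorem 5.2(1).

**Part 2.** Let $a\in A$ and $X=AS$. The set $a^{-1}X$ contains $S$, so Olson's theorem gives
$$|X^{i+1}|=|(X^ia)(a^{-1}X)|\ge\min\big(|\mathbb G|,\,|X^i|+|A|/2\big).$$
Since $X^{2^j}\subseteq\operatorname{cl}_{j+1}(A)$, we obtain
$$|\operatorname{cl}_{j+1}(A)|\ge\min\big(|\mathbb G|,\,2^{j-1}|A|\big).\tag{C.1}$$
For infinite $\mathbb G$, this gives $\Lambda^+\ge\log2$.

If $\mathbb G$ is virtually nilpotent, then $g_k\le|\operatorname{cl}_k(\{1\})|\le|S^{2^k}|=2^{O(k)}$ by Wolf's theorem. So $\Lambda^+<\infty$.

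Conversely, suppose $\Lambda^+<\infty$. Put $c=2e^{3\Lambda^+}$ and $j=j(c^3)$. Choose $A$ with $|\operatorname{cl}_{3j}(A)|\le c^j|A|$, and now let $X=AS^j\subseteq\operatorname{cl}_j(A)$. Then $X^{4^j}\subseteq\operatorname{cl}_{3j}(A)$, so $|X^{4^j}|\le c^j|X|$. By pigeonhole, some $Z=X^{4^q}$ with $0\le q<j$ satisfies $|Z^4|\le c|Z|$.

For $a\in A$, the element $h=a^{4^q}$ lies in $Z$, and $hS^j\subseteq Z$. Hence $Y=h^{-1}Z$ contains $S^j$. Two applications of Ruzsa's inequality give
$$|Z|\,|Zh^{-1}Z|\le|Zh^{-1}Z^{-1}|\,|Z^2|,\qquad|Z|\,|Zh^{-1}Z^{-1}|\le|Z^2|\,|ZhZ|.$$
Both $|Z^2|$ and $|ZhZ|$ are at most $|Z^4|\le c|Z|$. Therefore $|Y^2|=|Zh^{-1}Z|\le c^3|Y|$. By the Breuillard–Green–Tao theorem, $\mathbb G$ is virtually nilpotent.

**Part 3.** Combine Lemma C.1 for $k=5$ and $b=3$ with (C.1) for $j=4$. The hypergraph is $(6,3,\eta)$-expanding up to volume $0.9|\mathbb G|$, with $1/\eta=\operatorname{poly}(|S|)$. Apply Theorem 4.5 with $m_0=1$, $\epsilon=1/3$ and $T=6\lceil\log_3|\mathbb G|\rceil$. With probability at least $1-\delta$, the set $K=K(f_T)$ has at least $0.6|\mathbb G|$ elements.

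For every $z\in\mathbb G$, the sets $K$ and $zK^{-1}$ then intersect. So $z=xs$ for some $x,s\in K$, and $z$ passes under $f_T$ by Assumption 3. ∎
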